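\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\He}{\mathsf{He}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Mplus}{\mathcal{M}^+}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\cLSI}{c_{\mathrm{LSI}}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\DIV}{div}
\DeclareMathOperator{\sign}{sign}

\title{The Hellinger--Kantorovich Gradient Flow of the KL Divergence:\\
A Short Proof of Global Exponential Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

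\begin{document}
\maketitle

\begin{abstract}
Mielke and Zhu proved that the Hellinger--Kantorovich (HK) gradient flow of the
KL divergence converges exponentially from every nonzero measure of finite
entropy, provided that the normalized target satisfies a log-Sobolev inequality.
Their proof splits the flow into a nonlocal equation for the shape and a forced
equation for the mass. We give a shorter proof. One integration by parts yields
a differential inequality for the moments of the density ratio, and the theorem
follows by reading this inequality at three exponents. The decay rate in the
Hellinger distance improves from $\min\{\beta,\ha/2\}$ to $\min\{\beta,\ha\}$,
where $\beta$ is the reaction rate and $\ha$ is the log-Sobolev rate of the
diffusion. We also correct the prefactor of the original estimate, which is
false as printed.
\end{abstract}

\noindent\textbf{Keywords:} gradient flow, Hellinger--Kantorovich, unbalanced
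transport, log-Sobolev inequality, R\'enyi divergence

\smallskip\noindent
\textbf{MSC (2020) Subject Classifications.} Primary: 49Q22.
Secondary: 35B40, 35K57.

\section{Introduction}

Since the work of \citet{JKO98} and \citet{Otto01}, it has become standard to
describe a dissipative equation by an energy and a geometry, and to deduce its
long-time behavior from an inequality that links the two. In this paper the
energy is the divergence
\[
\KL(\mu|\pi)=\int(u\log u-u+1)\dd\pi,\qquad u=\frac{\mathrm d\mu}{\mathrm d\pi},
\]
on the finite positive measures $\Mplus$. The geometry is the
Hellinger--Kantorovich geometry \citep{KMV16,CPSV18,LMS18}, which allows mass to
be transported, with weight $\alpha>0$, and to be created or destroyed, with
weight $\beta>0$. The gradient-flow equation is
\begin{equation}\label{eq:HK}\tag{HK-KL}
\dot\mu=\alpha\DIV\Big(\mu\nabla\log\frac{\mathrm d\mu}{\mathrm d\pi}\Big)
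-\beta\mu\log\frac{\mathrm d\mu}{\mathrm d\pi}.
\end{equation}

\paragraph{Log-Sobolev inequalities and positive measures}
Let $z_*$ be the mass of $\pi$ and let $\pi_*=\pi/z_*$. We assume throughout
that, for some $\cLSI>0$,
\begin{equation}\label{eq:LSI}\tag{LSI}
\int\frac{|\nabla v|^2}{v}\dd\pi_*\ \ge\ \cLSI\int v\log v\dd\pi_*
\qquad\text{whenever } v>0 \text{ and }\int v\dd\pi_*=1,
\end{equation}
and we put $\ha=\alpha\cLSI$. For the Fokker--Planck equation, \eqref{eq:LSI}
says that the dissipation dominates the energy. No such statement holds for
\eqref{eq:HK} on all of $\Mplus$. Indeed, along $\mu=\varepsilon\pi$ with
$\varepsilon\to0$ the dissipation tends to zero, while the energy tends to $z_*$.

\paragraph{The shape-mass analysis of Mielke and Zhu}
The main theorem of \citet[Theorem~5.8]{MZ25} asserts that the flow converges
exponentially all the same. Write $z(t)$ for the mass of $\mu(t)$, assume
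$z_0=z(0)>0$, and set
\[
H_0=\KL\big(\mu(0)/z_0\,\big|\,\pi_*\big),\qquad g(s)=\max\{\log(1/s),\,s-1\}.
\]
With $\He(\mu,\pi)=\|\sqrt u-1\|_{L^2(\pi)}$ and $\gamma=\min\{\beta,\ha/2\}$,
their argument gives
\begin{equation}\label{eq:MZ}
\He(\mu(t),\pi)\le\Big(\max\{z_0,z_*\}^{1/2}H_0^{1/2}
+z_*^{1/2}\Big(g\big(\sqrt{z_0/z_*}\big)+\frac{\beta H_0}{\ha}\Big)\Big)\ee^{-\gamma t}.
\end{equation}
The printed statement has an extra factor $\frac12$ in the first term, and it
has $1/\ha$ in place of $\beta H_0/\ha$. In that form it is false.
Section~\ref{sec:prefactor} gives counterexamples and locates the lost factors.
We therefore take \eqref{eq:MZ} as the statement to be proved.

The original proof has four stages. It shows that the shape $\mu/z$ solves the
nonlocal spherical HK equation, and then proves entropy decay for that equation.
Next it solves the equation for the mass, in which the entropy of the shape is a
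forcing term. Finally it estimates the resulting convolution, separately for
$\beta\le\ha/2$ and for $\beta\ge\ha/2$.

\paragraph{Overview of the main results}
Most of this work is caused by the dependence of the mass on the history of the
shape. This suggests a question:
\begin{quote}
Can the mass be controlled directly from the initial datum, without following
the shape?
\end{quote}
It can, by means of the moments $\int u^p\dd\pi_*$ with $0<p\le1$. In the time
derivative of such a moment, the reaction contributes the entropy of $u^p$ with
coefficient $-\beta$. By \eqref{eq:LSI}, the diffusion contributes at least the
same entropy with coefficient $\ha(1-p)/p$. The two cancel at
\begin{equation}\label{eq:q}
q=\frac{\ha}{\ha+\beta}.
\end{equation}
Table~\ref{tab:proof} summarizes the proof. Each row is a closed scalar
inequality without a forcing term, so no convolution and no case analysis arise.
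The result, Theorem~\ref{thm:main}, holds under the hypotheses of \eqref{eq:MZ}
and implies it term by term.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Exponent & Differential inequality & Consequence\\
\hline\hline
$p=1$ & $\dot y_1\le-\beta y_1$ & upper bound for the mass\\
\hline
$p=q$ & $\dot y_q\ge-\beta y_q$ & lower bound for the mass\\
\hline
$p=\frac12$ & $\dot R\le-2\min\{\beta,\ha\}R$ &
decay of the angle between $\sqrt u$ and $1$\\
\hline
\end{tabular}
\caption{The proof in terms of $y_p=\log\int u^p\dd\pi_*$ and $R=y_1-2y_{1/2}$.}
\label{tab:proof}
\end{table}

\paragraph{Other related works}
Differentiating $L^p$ norms and applying \eqref{eq:LSI} to $u^p$ is the method
of \citet{Gross75}. For $p<1$ it leads to reverse hypercontractivity; see
\citet{Borell82} and \citet{MOS13}. R\'enyi divergences were studied along the
linear Fokker--Planck equation by \citet{CLL19} and \citet{VW19}, and the latter
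use the counterpart of our Lemma~\ref{lem:convex} for $p>1$. Our last step, which
splits the Hellinger distance into a radial and an angular part, follows
\citet{MZ25}. What we add is the cancellation at the exponent \eqref{eq:q} and
the resulting closed inequalities for \eqref{eq:HK}. We are not aware of another
proof of \eqref{eq:MZ}.

On bounded domains, \citet{KV19} proved exponential decay for a class of
equations that contains \eqref{eq:HK}. Their proof uses isoperimetry, and their
rate depends on bounds for the initial datum. For the spherical flow, rates that
do not degenerate with $\cLSI$ were obtained by \citet{LLN19} and \citet{LSW23}
under a lower bound on the initial density ratio. Under log-concavity
assumptions, \citet{CP26} proved that the symmetrized KL divergence decays at a
rate which is the sum of a transport part and a reaction part. Gaussian solutions
of \eqref{eq:HK} are analyzed by \citet{LMTZ25}.

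\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes the setting and records two elementary facts about
moments. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:sharp},
which the proof does not use, examines how sharp the constants are.
Appendix~\ref{app} contains a routine approximation argument for rough initial
data.

\paragraph{Notation}
The domain $\Omega$ is $\mathbb R^d$ or an open subset of it, with no-flux
boundary conditions. The target $\pi\in\Mplus(\Omega)$ has a density that is
locally bounded above and away from zero. All integrals in space are over
$\Omega$. A dot denotes a derivative in $t$, and a prime a derivative in $p$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The gradient-flow equation for the density ratio}\label{sec:setting}

Dividing $\mu$ and $\pi$ by $z_*$ preserves \eqref{eq:HK}, $u$ and $H_0$, and it
divides $\He$ by $z_*^{1/2}$. Except in the statement of Theorem~\ref{thm:main},
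\emph{we assume from now on that $z_*=1$}. Let $L=\pi^{-1}\DIV(\pi\nabla\,\cdot\,)$
be the self-adjoint operator on $L^2(\pi)$ given by the form
$\int\phi\,L\psi\dd\pi=-\int\nabla\phi\cdot\nabla\psi\dd\pi$ on $H^1(\pi)$.
Then \eqref{eq:HK} reads
\begin{equation}\label{eq:u}
\dot u=\alpha Lu-\beta u\log u .
\end{equation}

By a \emph{solution} we mean a nonnegative $u\in C([0,\infty);L^1(\pi))$ with
$u\log u\in L^1_{\rm loc}([0,\infty);L^1(\pi))$ that satisfies Duhamel's formula
for \eqref{eq:u}. The integrability condition holds whenever the energy stays
bounded. A solution is \emph{regular} if it takes values in a compact subset of
$(0,\infty)$ and $\dot u,Lu\in L^2_{\rm loc}((0,\infty);L^2(\pi))$. For regular
solutions the chain rule and integration by parts, which are used formally in
\citet{MZ25}, are valid for almost every $t$. By Lemma~\ref{lem:approx} it
suffices to prove our estimates for regular solutions.

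\subsection{Moments and the Hellinger distance}

Let $u$ take values in a compact subset of $(0,\infty)$. Define
\[
y_p=\log\int u^p\dd\pi,\qquad v_p=\ee^{-y_p}u^p,\qquad
h_p=\int v_p\log v_p\dd\pi,\qquad R_p=\frac{py_1-y_p}{1-p}\quad(p\neq1).
\]
Each $v_p$ is a probability density, so $h_p\ge0$. For $\mu=u\pi$ with mass $z$
we have $y_1=\log z$ and $h_1=\KL(\mu/z\,|\,\pi)$, and $R_p$ is the R\'enyi
divergence of order $p$ of $\mu/z$ from $\pi$.

\begin{lemma}[Comparison of entropies]\label{lem:convex}
For $0<p<1$ we have $0\le h_p\le R_p\le h_1$.
\end{lemma}

\begin{proof}
By H\"older's inequality $p\mapsto y_p$ is convex. Hence the slope
$S=(y_1-y_p)/(1-p)$ satisfies $y_p'\le S\le y_1'$, and
\[
h_p=py_p'-y_p\ \le\ pS-y_p=R_p=S-y_1\ \le\ y_1'-y_1=h_1.\qedhere
\]
\end{proof}

We abbreviate $R=R_{1/2}=y_1-2y_{1/2}$, so that
$\int\sqrt u\dd\pi=\sqrt z\,\ee^{-R/2}$. Expanding the square gives
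\begin{equation}\label{eq:cosine}
\He(\mu,\pi)^2=(\sqrt z-1)^2+2\sqrt z\,\big(1-\ee^{-R/2}\big)
\le(\sqrt z-1)^2+\sqrt z\,R.
\end{equation}

\section{Moment analysis: global decay of the HK gradient flow}\label{sec:main}

The equation and the log-Sobolev inequality enter the estimates only through the
following computation.

\begin{lemma}[Moment inequality]\label{lem:moment}
Along a regular solution, for $0<p\le1$,
\begin{equation}\label{eq:M}\tag{M}
\dot y_p+\beta y_p\ \ge\ \Big(\ha\,\frac{1-p}{p}-\beta\Big)h_p,
\qquad\text{with equality for }p=1.
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:u} by $p\,\ee^{-y_p}u^{p-1}$ and integrate by parts. Since
$p\log u=\log v_p+y_p$, this gives
\begin{equation}\label{eq:identity}
\dot y_p=\alpha\,\frac{1-p}{p}\int\frac{|\nabla v_p|^2}{v_p}\dd\pi-\beta(h_p+y_p).
\end{equation}
Now apply \eqref{eq:LSI} to $v_p$.
\end{proof}

\begin{theorem}[Global exponential decay]\label{thm:main}
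Assume \eqref{eq:LSI}, and let $\mu$ solve \eqref{eq:HK} with $z_0>0$ and
$H_0<\infty$. Put $\kappa=\min\{\beta,\ha\}$. Then, for all $t\ge0$,
\begin{equation}\label{eq:main}
\He(\mu(t),\pi)\le\max\{z_0,z_*\}^{1/2}H_0^{1/2}\,\ee^{-\kappa t}
+z_*^{1/2}\Big(g\big(\sqrt{z_0/z_*}\big)+\frac{\beta H_0}{2\ha}\Big)\ee^{-\beta t}.
\end{equation}
\end{theorem}

Since $\gamma\le\kappa\le\beta$, this contains \eqref{eq:MZ}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As explained in Section~\ref{sec:setting}, we may assume that $z_*=1$ and that
the solution is regular. Write $\theta=\ee^{-\beta t}$.

\emph{The exponents $1$ and $q$.}
At $p=1$, \eqref{eq:M} gives $\dot y_1\le-\beta y_1$. At $p=q$ its right-hand
side vanishes, so $\dot y_q\ge-\beta y_q$. Moreover
$y_q/q=y_1-\frac\beta\ha R_q$, and $0\le R_q\le h_1$ by Lemma~\ref{lem:convex}.
Therefore
\begin{equation}\label{eq:mass}
\theta\Big(\log z_0-\frac{\beta H_0}{\ha}\Big)
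\le\theta\,\frac{y_q(0)}q\le\frac{y_q(t)}q\le\log z(t)\le\theta\log z_0 .
\end{equation}
The lower bound controls $1-\sqrt z\le-\frac12\log z$. The upper bound gives
$\sqrt z-1\le(\sqrt{z_0})^{\theta}-1\le\theta(\sqrt{z_0}-1)$. Thus
\[
|\sqrt{z(t)}-1|\le\Big(g(\sqrt{z_0})+\frac{\beta H_0}{2\ha}\Big)\ee^{-\beta t}
\qquad\text{and}\qquad z(t)\le\max\{z_0,1\}.
\]

\emph{The exponent $\frac12$.}
We use \eqref{eq:M} at $p=1$ and $p=\frac12$, and then $0\le h_{1/2}\le R\le h_1$:
\[
\dot R+\beta R\le-\beta h_1+2(\beta-\ha)h_{1/2}\le-\beta R+2(\beta-\kappa)R .
\]
This says $\dot R\le-2\kappa R$, so $R(t)\le R(0)\ee^{-2\kappa t}\le H_0\ee^{-2\kappa t}$.

By \eqref{eq:cosine} we have $\He\le|\sqrt z-1|+z^{1/4}R^{1/2}$, and
\eqref{eq:main} follows.
\end{proof}

\begin{remark}[Other R\'enyi divergences]
For any $p\in(0,1)$, the second step with $(1-p)R_p=py_1-y_p$ gives
\[
\dot R_p\le-\min\Big\{\frac{\ha}{p},\frac{\beta}{1-p}\Big\}R_p .
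\]
The rate is largest at $p=q$, where it equals $\ha+\beta$. Integrating and
letting $p\uparrow1$ gives $h_1(t)\le\ee^{-\ha t}H_0$. The entropy decay of the
shape \citep[Proposition~5.7]{MZ25} is thus also a consequence of \eqref{eq:M}.
\end{remark}

\section{Sharpness: the prefactor and the decay rate}\label{sec:sharp}

\subsection{A special case: Gaussian measures and the printed prefactor}
\label{sec:prefactor}

For $z_0=z_*=1$, the estimate printed in \citet[Theorem~5.8]{MZ25} reads
\begin{equation}\label{eq:printed}
\He(\mu(t),\pi)\le\Big(\frac12H_0^{1/2}+\frac1{\ha}\Big)\ee^{-\gamma t}.
\end{equation}
A simple member of the Gaussian family of \citet{LMTZ25} shows that a term linear
in $H_0$ is needed.

\begin{example}[Loss of mass of a shifted Gaussian]
Let $\pi=\mathcal N(0,1)$ on $\mathbb R$, so that $L=\partial_x^2-x\partial_x$,
$\cLSI=2$ \citep{Gross75} and $\ha=2\alpha$. The function
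$u=z\exp(mx-m^2/2)$ solves \eqref{eq:u} if $\dot m=-(\alpha+\beta)m$ and
$\ddt\log z=-\beta(\log z+m^2/2)$. For $z_0=1$ we have $H_0=m(0)^2/2$ and
\[
\log z(t)=-\frac{\beta H_0}{\ha+\beta}\big(\ee^{-\beta t}-\ee^{-(\ha+2\beta)t}\big).
\]
Since $\He\ge|\sqrt z-1|$, it follows that
\[
\liminf_{t\to\infty}\ee^{\beta t}\,\He(\mu(t),\pi)\ge\frac{\beta H_0}{2(\ha+\beta)}.
\]
For $\alpha=\beta=1$ we have $\gamma=\beta$, and \eqref{eq:printed} would require
$H_0/6\le\frac12H_0^{1/2}+\frac12$. This fails for large $H_0$, and multiplying
$\He$ by a fixed normalizing constant does not help. The example also shows that
the coefficient $\beta/(2\ha)$ in \eqref{eq:main} is asymptotically optimal as
$\beta/\ha\to0$.
\end{example}

The coefficient $1$ of $H_0^{1/2}$ in \eqref{eq:main} cannot be lowered either.
If $\mu(0)$ is $\pi$ conditioned on a set of measure $1-\delta$, then
$\He(\mu(0),\pi)^2=2-2\sqrt{1-\delta}$ and $H_0=-\log(1-\delta)$. Their ratio
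tends to $1$ as $\delta\to0$, while the terms containing $1/\ha$ can be made
arbitrarily small by increasing $\alpha$.

\begin{remark}[Origin of the discrepancy]
Three factors are lost in \citet[Section~5.3]{MZ25}. First, the proof there uses
$\He(z\pi_*,z_*\pi_*)=|\sqrt z-\sqrt{z_*}|$, which is our normalization, together
with $4\He^2\le\KL$. In this normalization the correct inequality is
$\He^2\le\KL$. Second, a factor $\beta$ is missing from the function $h$ in the
solution of the mass equation. Third, the factor $H_0$ is dropped in the final
bound for the convolution. Restoring the three factors gives exactly
\eqref{eq:MZ}, and the rate $\gamma$ is unaffected.
\end{remark}

\subsection{Moving exponents: the optimal long-time rate}

The solutions $u(t)\equiv z_0^{\exp(-\beta t)}$ show that no rate larger than
$\beta$ is possible. So the rate in Theorem~\ref{thm:main} is optimal when
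$\ha\ge\beta$. If the exponent is allowed to depend on time, as in
\citet{Gross75}, the identity \eqref{eq:identity} gives the rate $\beta$ for every
$\ha>0$, at the price of a waiting time.

\begin{proposition}[Decay at the reaction rate]
Assume \eqref{eq:LSI} and $z_*=1$. Every solution with $z_0>0$ satisfies
\[
\He(\mu(t),\pi)^2\le\Big(z_0-2+\Big(\int u(0)^{q/2}\dd\pi\Big)^{-2/q}\Big)\ee^{-2\beta t}
\qquad\text{for }t\ge t_0=\frac1{\ha}\log\frac4q .
\]
\end{proposition}

\begin{proof}
We may assume that $u$ is regular. Let $N(t,p)=y_p(t)/p$, extended continuously
to $p=0$ by $\int\log u\dd\pi$. Then $\partial_pN=h_p/p^2\ge0$. The identity
\eqref{eq:identity} holds for all $p\ne0$. Dividing it by $p$ and then applying
\eqref{eq:LSI}, we obtain
\[
\partial_tN+\beta N\ge(\ha+\beta)(q-p)\,\partial_pN\qquad\text{for }p\le1,\ p\ne0 .
\]
Hence $\ee^{\beta t}N(t,p(t))$ is nondecreasing along
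$p(t)=q-\frac q2\ee^{(\ha+\beta)t}$. Put $r=\ee^{\beta t}$. For $t\ge t_0$ we have
$p(t)\le q-2r\le-r$, so $rN(t,-r)\ge N(0,q/2)$. In other words,
\[
\int u^{-r}\dd\pi\le\Big(\int u(0)^{q/2}\dd\pi\Big)^{-2/q}.
\]
Since $\dot r=\beta r$, we also have
$\ddt\int u^r\dd\pi=-\alpha r(r-1)\int u^{r-2}|\nabla u|^2\dd\pi\le0$, so
$\int u^r\dd\pi\le z_0$. Finally, the convexity of $\sinh$ on $[0,\infty)$ gives
\[
r|\sqrt u-1|\le r|u^{1/2}-u^{-1/2}|\le|u^{r/2}-u^{-r/2}| .
\]
Squaring and integrating proves the claim.
\end{proof}

\appendix
\section{Technical results: approximation by regular solutions}\label{app}

We use two standard facts about the semigroup $P_t=\ee^{\alpha tL}$, which is
self-adjoint on $L^2(\pi)$ and contractive on $L^1(\pi)$. Let
$w(t)=P_tw(0)+\int_0^tP_{t-s}F(s)\dd s$.
\begin{itemize}
\item[(a)] If $w(0)\in L^2$ and $F\in L^2_{\rm loc}([0,\infty);L^2)$, then
$\dot w,Lw\in L^2_{\rm loc}((0,\infty);L^2)$ and $\dot w=\alpha Lw+F$
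\citep[Th\'eor\`eme~3.6]{Brezis73}.
\item[(b)] If $w(0)\in L^1$ and $F\in L^1_{\rm loc}([0,\infty);L^1)$, then
B\'enilan's inequality \citep[Section~4.1]{Barbu10} gives
\[
\|w(t)\|_{L^1}\le\|w(0)\|_{L^1}
+\int_0^t\Big(\int_{\{w\ne0\}}\sign(w)F\dd\pi+\int_{\{w=0\}}|F|\dd\pi\Big)\dd s .
\]
\end{itemize}

\begin{lemma}[Truncation of the initial datum]\label{lem:approx}
Let $u$ be a solution, and let $T_n$ be the projection of $\mathbb R$ onto
$[1/n,n]$. There are regular solutions $u_n$ with $u_n(0)=T_nu(0)$ such that
$u_n(t)\to u(t)$ in $L^1(\pi)$ for every $t\ge0$. The Hellinger distances to
$\pi$ and the moments of order $p\in(0,1]$ converge as well, and so does $H_0$ if
$z_0>0$ and $H_0<\infty$.
\end{lemma}

\begin{proof}
Let $\eta(s)=-s\log s$. As $\eta\circ T_n$ is bounded and Lipschitz, Picard
iteration in $L^2(\pi)$ gives a global solution of
$\dot u_n=\alpha Lu_n+\beta\eta(T_nu_n)$ with $u_n(0)=T_nu(0)$, and (a) applies
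to it. Since $\eta(n)\le0\le\eta(1/n)$, testing with $(u_n-n)_+$ and
$(1/n-u_n)_+$ shows that $1/n\le u_n\le n$. So $u_n$ is a regular solution of
\eqref{eq:u}.

We apply (b) to $w=u-u_n$ and $F=\beta(\eta(u)-\eta(u_n))$, which vanishes where
$w=0$. The function $\eta$ is concave with $\eta(0)=0$, hence subadditive.
Therefore, for every $k>0$,
\[
\sign(w)F\le\beta\eta(|w|)\le\beta\big(k|w|+\ee^{-k}\big),
\]
where we used $\max_{s\ge0}(\eta(s)-ks)=\ee^{-k-1}$. Gr\"onwall's lemma yields
\[
\|w(t)\|_{L^1}\le\ee^{\beta kt}\big(\|w(0)\|_{L^1}+\beta t\,\ee^{-k}\big).
\]
Letting $n\to\infty$ and then $k\to\infty$ proves convergence for
$t\le1/(2\beta)$. Repeating the argument on successive intervals covers all $t$.
The remaining claims follow from $|a^p-b^p|\le|a-b|^p$ for $a,b\ge0$ and
$0<p\le1$, and from dominated convergence with $|\eta(T_ns)|\le1+|\eta(s)|$.
\end{proof}

\small
\begin{thebibliography}{99}

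\bibitem[Barbu(2010)]{Barbu10}
V.~Barbu.
\newblock \emph{Nonlinear Differential Equations of Monotone Types in Banach Spaces}.
\newblock Springer, 2010.

\bibitem[Borell(1982)]{Borell82}
C.~Borell.
\newblock Positivity improving operators and hypercontractivity.
\newblock \emph{Math. Z.}, 180:225--234, 1982.

\bibitem[Brezis(1973)]{Brezis73}
H.~Brezis.
\newblock \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions
dans les espaces de Hilbert}.
\newblock North-Holland, 1973.

\bibitem[Cao et~al.(2019)]{CLL19}
Y.~Cao, J.~Lu, and Y.~Lu.
\newblock Exponential decay of R\'enyi divergence under Fokker--Planck equations.
\newblock \emph{J. Stat. Phys.}, 176, 2019. arXiv:1805.06554.

\bibitem[Chizat et~al.(2018)]{CPSV18}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard.
\newblock An interpolating distance between optimal transport and Fisher--Rao metrics.
\newblock \emph{Found. Comput. Math.}, 18(1):1--44, 2018.

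\bibitem[Crucinio and Pathiraja(2026)]{CP26}
F.~R. Crucinio and S.~Pathiraja.
\newblock Preservation of log-concavity and convergence of
Wasserstein--Fisher--Rao gradient flows.
\newblock arXiv:2609.18118, 2026.

\bibitem[Gross(1975)]{Gross75}
L.~Gross.
\newblock Logarithmic Sobolev inequalities.
\newblock \emph{Amer. J. Math.}, 97(4):1061--1083, 1975.

\bibitem[Jordan et~al.(1998)]{JKO98}
R.~Jordan, D.~Kinderlehrer, and F.~Otto.
\newblock The variational formulation of the Fokker--Planck equation.
\newblock \emph{SIAM J. Math. Anal.}, 29(1):1--17, 1998.

\bibitem[Kondratyev and Vorotnikov(2019)]{KV19}
S.~Kondratyev and D.~Vorotnikov.
\newblock Convex Sobolev inequalities related to unbalanced optimal transport.
\newblock arXiv:1904.04112, 2019.

\bibitem[Kondratyev et~al.(2016)]{KMV16}
S.~Kondratyev, L.~Monsaingeon, and D.~Vorotnikov.
\newblock A new optimal transport distance on the space of finite Radon measures.
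\newblock \emph{Adv. Differential Equations}, 21(11/12):1117--1164, 2016.

\bibitem[Liero et~al.(2018)]{LMS18}
M.~Liero, A.~Mielke, and G.~Savar\'e.
\newblock Optimal entropy-transport problems and a new Hellinger--Kantorovich
distance between positive measures.
\newblock \emph{Invent. Math.}, 211(3):969--1117, 2018.

\bibitem[Liero et~al.(2025)]{LMTZ25}
M.~Liero, A.~Mielke, O.~Tse, and J.-J. Zhu.
\newblock Evolution of Gaussians in the Hellinger--Kantorovich--Boltzmann gradient flow.
\newblock arXiv:2504.20400, 2025.

\bibitem[Lu et~al.(2019)]{LLN19}
Y.~Lu, J.~Lu, and J.~Nolen.
\newblock Accelerating Langevin sampling with birth-death.
\newblock arXiv:1905.09863, 2019.

\bibitem[Lu et~al.(2023)]{LSW23}
Y.~Lu, D.~Slep\v{c}ev, and L.~Wang.
\newblock Birth--death dynamics for sampling: global convergence, approximations
and their asymptotics.
\newblock \emph{Nonlinearity}, 36(11):5731, 2023.

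\bibitem[Mielke and Zhu(2025)]{MZ25}
A.~Mielke and J.-J. Zhu.
\newblock Hellinger--Kantorovich gradient flows: Global exponential decay of
entropy functionals.
\newblock arXiv:2501.17049, January 2025.

\bibitem[Mossel et~al.(2013)]{MOS13}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen.
\newblock On reverse hypercontractivity.
\newblock \emph{Geom. Funct. Anal.}, 23(3):1062--1097, 2013.

\bibitem[Otto(2001)]{Otto01}
F.~Otto.
\newblock The geometry of dissipative evolution equations: The porous medium equation.
\newblock \emph{Comm. Partial Differential Equations}, 26(1--2):101--174, 2001.

\bibitem[Vempala and Wibisono(2019)]{VW19}
S.~S. Vempala and A.~Wibisono.
\newblock Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices.
\newblock arXiv:1903.08568, 2019.

\end{thebibliography}

\end{document}
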